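# Tight Bounds for Lexicographic Inference by Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohli, Boughanmi, and Kohli (2019) infer a lexicographic rule from paired comparisons by maximizing a likelihood function and sampling a rule from the fitted model. Their analysis guarantees a performance ratio of 1/2. We determine how far this guarantee can be improved when each alternative has one level of each attribute. First, suppose that the likelihood is maximized exactly. We show that the worst-case ratio is then 0.7569… for binary attributes and 1/2 for three-level attributes. Second, we show that the likelihood cannot be maximized in polynomial time unless P = NP, contrary to their claim. For every $\epsilon\in(0,1/4)$, it is NP-hard to distinguish data with likelihood at least $1-\epsilon$ per comparison from data on which no lexicographic, additive, or other separable utility function has a hit rate above $1/2+\epsilon$. This holds for two attributes with arbitrarily many levels, whereas the problem with one attribute is convex. The proof does not use the Unique Games Conjecture.

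**Keywords:** lexicographic rules • elimination by aspects • maximum likelihood • randomized algorithms • worst-case analysis • hardness of approximation

## 1. Introduction

A traveler choosing a flight may first look for a nonstop connection, then for a morning departure, and then for a favorite airline. An analyst who observes such choices would like to recover the order in which the features are used. Because people make mistakes, there is usually no order that explains every choice. *Lexicographic inference* asks for an ordering of the attribute levels that explains as many paired comparisons as possible.

Kohli et al. (2019) proposed a randomized algorithm for this problem. It assigns a random utility to each level, fits the parameters by maximum likelihood, and sorts the levels by one draw of their utilities. The expected fraction of correct predictions is an arithmetic mean of probabilities, and the likelihood per comparison is their geometric mean. Because equal parameters make every probability 1/2, the algorithm obtains at least half of the optimal value in expectation. Kohli et al. also stated that the likelihood can be maximized in polynomial time by convex optimization.

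We ask how good the maximum likelihood solution is, and how much of its value can be obtained efficiently. We obtain the following results:

(1) For binary attributes, the guarantee improves substantially. If the best rule predicts a fraction $c$ of the comparisons, then the exact maximum likelihood solution predicts an expected fraction of at least $c^c(1-c)^{1-c}$. We construct examples showing that this bound is tight for every rational $c\in(1/2,1)$. The worst-case performance ratio is therefore 0.7569…, the root of $\phi+e\ln\phi=0$.

(2) With three levels per attribute, the worst-case ratio is 1/2. This is so even for data that a lexicographic rule explains with a single error.

(3) With two attributes and arbitrarily many levels, it is NP-hard to approximate the maximum likelihood per comparison within any constant factor smaller than 2. Equal parameters achieve the factor 2. Moreover, even when the likelihood per comparison can be made at least $1-\epsilon$, it is NP-hard to find a separable utility function that predicts more than a fraction $1/2+\epsilon$ of the comparisons. Separable functions include all lexicographic rules and all additive part-worth models.

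The third result is the main one. Its gap is the largest possible, and its number of attributes is the smallest possible. We also obtain the same likelihood gap for binary attributes, with compared alternatives differing on only four attributes. Thus, the improvement in (1) cannot be obtained in polynomial time unless P = NP.

### 1.1. Organization of the Paper

Section 2 discusses earlier work. Section 3 determines the worst-case performance of the exact maximum likelihood solution. Section 4 states the hardness result and describes the reduction. Section 5 concludes. Appendix A contains the proofs.

## 2. Background

### 2.1. Lexicographic Rules and Their Likelihood

Kohli and Jedidi (2007) and Yee et al. (2007) developed methods for inferring lexicographic rules. Schmitt and Martignon (2006) showed that minimizing the number of errors of a lexicographic strategy is hard to approximate. Kohli and Jedidi (2015) showed that the random utility model used here is equivalent to elimination by aspects (Tversky 1972).

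With one attribute, the model is that of Bradley and Terry (1952), which has a concave log-likelihood. With several attributes, it has the form of the team comparison model of Huang et al. (2006), whose log-likelihood need not be concave. A lack of concavity does not by itself exclude a convex reformulation or a good approximation algorithm. To our knowledge, no tight inapproximability result for this likelihood has been published.

### 2.2. Hardness of Ordering and Learning Problems

Guruswami et al. (2011) showed, assuming the Unique Games Conjecture, that it is hard to distinguish linear ordering problems with optimal value $1-\epsilon$ from those with optimal value $1/2+\epsilon$. A recent preprint announces a proof of that conjecture (OpenAI 2026). Linear ordering is the one-attribute case of our problem, so these results cover the task of counting correct predictions. They cannot give hardness for the likelihood, which is easy to maximize on their instances.

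Austrin et al. (2015) proved tight hardness results for some other ordering problems without the conjecture. Feldman et al. (2012) proved that it is NP-hard to find a halfspace that agrees with a fraction $1/2+\epsilon$ of examples when a conjunction agrees with a fraction $1-\epsilon$. Their theorem can be combined with our Lemma 1 to give a likelihood gap for binary attributes, but the compared alternatives then differ on unboundedly many attributes. Our reduction needs two attributes in total, and it applies to a class of utility functions larger than the additive class.

### 2.3. Methods

We use the 2-to-1 Games Theorem and the Majority Is Stablest theorem, both stated below. Several other ideas come from earlier work. Shifts spread over many scales were used for ordering problems by Charikar et al. (2007) and Guruswami et al. (2011). The division of an ordering into buckets follows Guruswami et al. (2011) and Austrin et al. (2015). The use of pairs of coordinates follows Dinur et al. (2009), and smooth projections are due to Khot (2002). The replacement argument in Lemma 7 is of the type used by Mossel et al. (2010). The main new ingredient is the distribution in Lemma 5, which uses a second attribute to keep every error inexpensive for the likelihood.

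## 3. Performance of the Maximum Likelihood Solution

### 3.1. Formulation

Each alternative has exactly one level of each of $t$ attributes. Let $R$ be a multiset of $N$ paired comparisons, where $r=(i,h)$ means that alternative $i$ is preferred to a different alternative $h$. Let $L_1^r$ be the set of levels that appear in $i$ but not in $h$, and let $L_2^r$ be the set of levels that appear in $h$ but not in $i$. The two sets have the same size.

A sequence of all the levels obtains a *nonreversal* on $r$ if its first element of $L_1^r\cup L_2^r$ belongs to $L_1^r$. Let $z^*$ be the maximum number of nonreversals, and let $a^*=z^*/N$.

Give level $j$ the weight $w_j=e^{v_j}$. The randomized algorithm adds independent extreme value errors to the $v_j$ and sorts the levels in decreasing order. It obtains a nonreversal on $r$ with probability

$$p(r)=\frac{\sum_{j\in L_1^r}w_j}{\sum_{j\in L_1^r\cup L_2^r}w_j}.$$

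Define

$$a(w)=\frac1N\sum_{r\in R}p(r),\qquad g(w)=\prod_{r\in R}p(r)^{1/N},\qquad \hat g=\sup_w g(w).$$

We call $g(w)$ the likelihood per comparison. The supremum need not be attained. We therefore let $\hat a$ denote any limit point of $a(w)$ along a sequence of weights for which $g(w)\to\hat g$. Our bounds hold for every such choice. The *performance ratio* is $\phi=\hat a/a^*$. Kohli et al. (2019) showed that

$$\tfrac12\le\hat g\le\hat a\le a^*=\sup_w a(w).\tag{1}$$

### 3.2. Binary Attributes

Let $G(c)=c^c(1-c)^{1-c}$, with $G(1)=1$. This is the likelihood per comparison of a deterministic rule with hit rate $c$, when it is assigned a constant error probability $1-c$. Binary attributes allow the random utility model to imitate such a rule.

**Lemma 1.** *If every attribute is binary, then $\hat g\ge G(a^*)$.*

To show that the bound is tight for $\hat a$, we need an instance with two competing solutions. One is right on a fraction $c$ of the comparisons. The other gives every comparison a probability $b$ just above $G(c)$. We must also prevent the likelihood from gaining by a mixture of the two. We do so by forcing the weights of the second solution to be spread over many scales.

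Fix rational numbers $c\in(1/2,1)$ and $b\in(G(c),c)$, and a positive integer $k$ for which $bk$ is an integer. Use one special attribute and $m$ groups of $k$ attributes. Each attribute has levels $+$ and $-$. An attribute *agrees* with a comparison if the preferred alternative has $+$ and the other has $-$. It *disagrees* in the opposite case, and is *silent* if both have $-$.

Generate a comparison by choosing $J\in\{1,\dots,m\}$ uniformly and making the following choices independently:

(1) The special attribute agrees with probability $c$ and otherwise disagrees.

(2) A uniformly chosen set of $bk$ attributes in group $J$ agrees. The rest of that group disagrees.

(3) According to one fair coin, the attributes in groups $1,\dots,J-1$ either all agree or all disagree. Groups $J+1,\dots,m$ are silent.

All probabilities are rational, so this distribution can be represented by a multiset $R$.

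**Lemma 2.** *Let $\lambda=\ln(b/G(c))$. The preceding instance has $a^*=c$ and $\hat a\le b+8/(\lambda^2m)$.*

**Theorem 1.** *Every instance with binary attributes satisfies $\hat a\ge G(a^*)$. For every rational $c\in(1/2,1)$ and every $\epsilon>0$, some instance with binary attributes has $a^*=c$ and $\hat a\le G(c)+\epsilon$. The infimum of the performance ratio over instances with binary attributes is the root $\phi^*=0.7569\ldots$ of $\phi+e\ln\phi=0$.*

### 3.3. Attributes with Three Levels

A third level removes the improvement.

**Theorem 2.** *For every even $t\ge4$, there is an instance with $t$ three-level attributes and $N=t$ comparisons for which $z^*=N-1$ and $\hat a=1/2$. Consequently, the infimum of the performance ratio for three-level attributes is 1/2.*

Keeping the best of polynomially many draws does not improve either worst-case ratio. Take $K$ copies of an example on disjoint sets of attributes, with each comparison holding the attributes of the other copies fixed. The likelihood factors over the copies, and their numbers of nonreversals are independent. By Hoeffding's inequality, a draw exceeds its expected hit rate by $\epsilon$ with probability at most $e^{-2\epsilon^2K}$.

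Kohli et al. (2019) also apply a local optimization step after sampling. Theorems 1 and 2 do not analyze that step. The results of the next section apply to every polynomial-time procedure.

## 4. Computational Complexity of Maximum Likelihood

### 4.1. An Optimal Lower Bound

The log-likelihood is not concave in $v$ when there are two attributes. For example, let $L_1^r=\{1,2\}$, $L_2^r=\{3,4\}$, and $v=(x,-x,0,0)$. Then $p(r)=\cosh x/(1+\cosh x)$ has a strict minimum at $x=0$. We show that no reformulation can remove the difficulty unless P = NP.

Call a utility function $U$ on two-attribute alternatives *separable* if the levels of each attribute can be linearly ordered so that $U$ is nondecreasing in each argument. The orders are not specified in advance. Additive utility functions are separable. So are lexicographic rules, which are represented by giving the $j$th level in the sequence the part-worth $2^{-j}$. The *hit rate* of $U$ is the fraction of comparisons $(i,h)$ with $U(i)>U(h)$, counting a tie as one half.

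**Theorem 3.** *For every $\epsilon\in(0,1/4)$, it is NP-hard to distinguish between the following cases for instances with two attributes and arbitrarily many levels:*

(1) *$\hat g\ge1-\epsilon$.*

(2) *Every separable utility function has hit rate at most $1/2+\epsilon$. In particular, $\hat g\le a^*\le1/2+\epsilon$.*

*This holds even if the two alternatives in each comparison have no level in common.*

**Corollary 1.** *Suppose that P $\ne$ NP, and consider instances with two attributes. No polynomial-time algorithm approximates $\hat g$ within a constant factor smaller than 2. For each $\epsilon\in(0,1/4)$, no polynomial-time algorithm finds a separable utility function with hit rate above $1/2+\epsilon$ on all instances with $\hat g\ge1-\epsilon$.*

**Corollary 2.** *For every $\epsilon\in(0,1/4)$, it is NP-hard to distinguish $\hat g\ge1-\epsilon$ from $a^*\le1/2+\epsilon$ when all attributes are binary and the alternatives in each comparison differ on exactly four attributes.*

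Corollary 1 needs some restriction on the utility function. If compared alternatives share no level, then $p(r)=S_i/(S_i+S_h)$, where $S_i$ is the total weight of alternative $i$. Treating each $S_i$ as a free parameter gives a Bradley–Terry model. It can be fitted by convex optimization, and its likelihood is at least as large.

### 4.2. The Reduction

Write $[n]=\{1,\dots,n\}$. A *2-to-1 game* is a rational probability distribution on edges $(y,z,\pi)$ of a bipartite graph. Each map $\pi:[2n]\to[n]$ is exactly two-to-one. A labeling $\lambda$ of the vertices satisfies an edge if $\pi(\lambda(y))=\lambda(z)$. The *value* of the game is the largest probability with which a labeling satisfies an edge.

**Lemma 3** (Khot et al. 2017, 2023; Dinur et al. 2018a, b; Barak et al. 2019). *For every $\eta\in(0,1/2)$, there is an $n$ for which it is NP-hard to distinguish 2-to-1 games of value at least $1-\eta$ from those of value at most $\eta$.*

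We need a symmetric version. A *symmetric game* on a vertex set $V$ is a rational distribution on constraints $e=(u,\pi,u',\pi')$, where $u\ne u'$ and $\pi,\pi':[2m]\to[m]$ are exactly two-to-one. Each constraint has the same probability as its reverse $(u',\pi',u,\pi)$. A labeling satisfies $e$ if $\pi(\lambda(u))=\pi'(\lambda(u'))$. The game is *$\eta$-smooth* if

$$\Pr[\pi(i)=\pi(i')\mid u]\le\eta\quad\text{for all }u\text{ and all }i\ne i'.$$

**Lemma 4.** *For every $\eta\in(0,1/2)$, there is an $m$ for which it is NP-hard to distinguish $\eta$-smooth symmetric games of value at least $1-\eta$ from those of value at most $\eta$.*

Reductions for ordering problems often compare a number with a small cyclic shift of itself. The shift occasionally wraps around and reverses the comparison. Such errors matter little when we count nonreversals, but they can cancel the entire gain in likelihood. Whenever an error can occur, we use the other attribute to place a level of maximum weight in both alternatives. The error then has probability at least 1/3 under the fitted model. The following lemma does this while keeping the direction of the comparison almost invisible to any two of its four levels.

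Let $\Sigma=\{0,\dots,q\}$. Let $\nu$ give probability $\kappa$ to $q$ and divide the remaining probability equally among the other symbols. Let $\Omega=\Sigma^2$ have the product distribution $\nu^2$. The *correlation* of two random variables is the supremum of the covariance between unit-variance functions of them. Unmarked norms are $L^2$ norms.

**Lemma 5.** *Let $\kappa\in(0,1/4)$ be rational, let $\gamma=\kappa^2/4$, and let $\delta>0$. There exist $q$ and a rational distribution $\mu$ of $(A^1,A^2,A^3,A^4)\in\Omega^4$, with all four marginals equal to $\nu^2$, that has the following properties:*

(1) *For all $i,i'\in\{1,2\}$, we always have $\max\{A^1_i,A^2_i\}\ge\max\{A^3_{i'},A^4_{i'}\}$. The inequality is strict with probability at least $1-3\kappa$.*

(2) *Each $A^j$ has correlation at most $\sqrt{1-\gamma}$ with the triple formed by the others.*

(3) *For $i\in\{1,2\}$, each of the pairs $(A^1_i,A^2_i)$ and $(A^3_i,A^4_i)$ has correlation at most $\kappa$.*

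(4) *Let $\mu^{\rm rev}$ be the distribution of $(A^3,A^4,A^1,A^2)$. For all $j\ne j'$ and all $f,f':\Omega\to\mathbb R$,*

$$\left|\mathbb E_\mu[f(A^j)f'(A^{j'})]-\mathbb E_{\mu^{\rm rev}}[f(A^j)f'(A^{j'})]\right|\le\delta\|f\|\|f'\|.$$

It is essential that $\gamma$ does not depend on $\delta$.

Given a symmetric game, we create two attributes. Each has its own level $(u,x)$ for every $u\in V$ and $x\in\Sigma^{2m}$. Algorithm 1 defines the distribution of comparisons.

**Algorithm 1** (Generating a Comparison)

1. Draw a constraint $e=(u,\pi,u',\pi')$.
2. For each $l\in[m]$, independently draw $(A^1,A^2,A^3,A^4)$ from $\mu$.
3. Write $A^1$ and $A^2$ in positions $\pi^{-1}(l)$ of strings $x^1$ and $x^2$, respectively. Write $A^3$ and $A^4$ in positions $\pi'^{-1}(l)$ of strings $x^3$ and $x^4$. The two positions are taken in increasing order and are called *block* $l$ of the string.
4. Declare that alternative $((u,x^1),(u,x^2))$ is preferred to alternative $((u',x^3),(u',x^4))$.

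Because $u\ne u'$, the two alternatives share no level. A good labeling $\lambda$ gives weights with high likelihood: the weight of $(u,x)$ grows exponentially with the symbol $x_{\lambda(u)}$. If there is no good labeling, we show that a separable utility function performs almost equally well on a constraint and its reverse in opposite directions, so that its advantages cancel.

## 5. Conclusion

The maximum likelihood solution has a better worst-case performance ratio than was known for binary attributes, and the known ratio of 1/2 is tight for three-level attributes. Computing the solution is as hard as it could be in terms of constant factors. With two attributes, no polynomial-time method improves on the approximation factor of equal parameters unless P = NP.

These are worst-case results. The hard instances have many levels in total, and they do not conflict with the good performance reported for small conjoint studies. It would be useful to determine the performance ratio for a fixed number of binary attributes, and to learn whether the number four in Corollary 2 can be reduced.

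## Appendix A. Proofs of Theorems and Lemmas

### A.1. Performance Ratios

**Proof of Lemma 1.** Take an optimal sequence. Number the attributes in the order in which one of their levels first appears, and call that level favored. A comparison is a nonreversal exactly when the preferred alternative has the favored level of the first attribute on which the alternatives differ.

For $y\in(0,1)$, give the favored level of attribute $j$ the weight $yK^{-j}$ and the other level the weight $(1-y)K^{-j}$. As $K\to\infty$, $p(r)$ tends to $y$ on nonreversals and to $1-y$ on reversals. Thus, $\hat g\ge y^{a^*}(1-y)^{1-a^*}$. Let $y\to a^*$. □

**Proof of Lemma 2.** Fix any weights. Let $W_0$ be the total weight of the two levels of the special attribute, and let $y$ be the share of its $+$ level. Let $W_J$ be the total weight of the levels in group $J$. Define

$$S_J=W_0+\dots+W_J,\qquad \alpha_J=W_0/S_J,\qquad \beta_J=W_J/S_J.$$

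Then

$$\sum_{J=1}^m\alpha_J\beta_J\le W_0\sum_{J=1}^m\left(\frac1{S_{J-1}}-\frac1{S_J}\right)\le1.\tag{2}$$

Condition on $J$. The denominator of $p(r)$ is $S_J$. In expectation, earlier groups contribute half their weight to the numerator, and group $J$ contributes at most $bW_J$. Given that the special attribute agrees or disagrees, the mean of $p(r)$ is therefore at most $p_+$ or $p_-$, respectively, where

$$p_\pm=\tfrac12\pm\alpha_J(y-\tfrac12)+\beta_J(b-\tfrac12).$$

Because $\beta_J\le1-\alpha_J$,

$$\mathbb E[p(r)\mid J]\le cp_++(1-c)p_-\le b+\alpha_J(c-b)\le c.\tag{3}$$

By (1), $a^*\le c$. A sequence beginning with the special $+$ level attains $c$.

Let $\ell_J=\mathbb E[\ln p(r)\mid J]$. Jensen's inequality and (3) give $\ell_J\le\ln b+\alpha_J$. Jensen's inequality also gives

$$\ell_J\le c\ln p_++(1-c)\ln p_-\le\ln G(c)+\ln(p_++p_-)\le\ln G(c)+\beta_J.$$

The middle step uses $\max_{0\le x\le1}x^c(1-x)^{1-c}=G(c)$. Since $0<\lambda<1$,

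$$\ell_J-\ln b\le\min\{\alpha_J,\beta_J-\lambda\}\le\frac4\lambda\alpha_J\beta_J-\frac\lambda2\alpha_J.$$

To verify the last step, use the second term of the minimum when $\beta_J\le\lambda/2$, and the first term otherwise. Let $\bar\alpha$ be the average of the $\alpha_J$. Averaging and applying (2) gives

$$\ln g(w)-\ln b\le\frac4{\lambda m}-\frac\lambda2\bar\alpha.\tag{4}$$

Now give each $+$ level in group $J$ the weight $K^J$, and give all other levels weight 1. As $K\to\infty$, every $p(r)$ tends to $b$. Hence $\hat g\ge b$. Along any maximizing sequence, (4) implies $\limsup\bar\alpha\le8/(\lambda^2m)$. The result follows because (3) gives $a(w)\le b+\bar\alpha$. □

**Proof of Theorem 1.** The first statement follows from Lemma 1 and (1). For the second, choose $b$ close to $G(c)$ and then choose $m$ large in Lemma 2.

The infimum of the ratio is thus the minimum of $G(c)/c$ over $[1/2,1]$. With $x=\ln(c/(1-c))$, we have $\ln(G(c)/c)=-x/(1+e^x)$. This is minimized at the unique positive root of $(x-1)e^x=1$, where it equals $1-x=-e^{-x}$. Therefore, $\phi^*=e^{1-x}$ and $\ln\phi^*=-\phi^*/e$. □

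**Proof of Theorem 2.** Name the levels of each attribute 0, 1, and 2. For $i\in[t]$, let alternative $i$ have level 2 of attribute $i$ and level $i\bmod2$ of every other attribute. Use the comparisons $(1,2),(2,3),\dots,(t,1)$.

No rule satisfies this whole cycle. A sequence beginning with level 2 of attributes $1,\dots,t$, in that order, satisfies all but the last comparison. Thus, $z^*=t-1$.

Because $t$ is even, compared alternatives share no level. Comparison $i$ therefore has probability $p_i=S_i/(S_i+S_{i+1})$, where $S_i$ is the total weight of alternative $i$ and indices are cyclic. It follows that $\prod_ip_i=\prod_i(1-p_i)$, so

$$g(w)^{2t}=\prod_ip_i(1-p_i)\le4^{-t}.$$

Hence $\hat g=1/2$, and every $p_i$ tends to 1/2 along a maximizing sequence. The performance ratio is $t/(2(t-1))$. □

### A.2. Ingredients of the Reduction

**Proof of Lemma 4.** Apply Lemma 3 with $\eta/2$, and let $d=\lceil1/\eta\rceil$. A new vertex consists of a $d$-tuple of left vertices and one bit. Its label set is $[2n]^d$, whose size we denote by $2m$.

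To draw a constraint, choose $j\in[d]$ uniformly. Draw a right vertex $z$ from its marginal distribution, and draw edges $(y,z,\pi_0)$ and $(y',z,\pi_0')$ independently given $z$. Put $y$ and $y'$ in position $j$ of $u$ and $u'$, respectively. In each other position, put an independent draw from the left marginal, the same for $u$ and $u'$. Give $u$ a fair bit and $u'$ its complement. The maps $\pi$ and $\pi'$ apply $\pi_0$ and $\pi_0'$ to component $j$ of a label and leave the other components unchanged. Their common range has $m$ elements.

This game is symmetric. The index $j$ is independent of $u$, and two distinct labels can have the same image only if they differ in component $j$ alone. The game is therefore $\eta$-smooth.

If the original value is at least $1-\eta/2$, labeling componentwise gives value at least $1-\eta$. Conversely, suppose that a new labeling has value greater than $\eta$. Fix $j$, the other components, and the bit so that the conditional value remains greater than $\eta$. Component $j$ of the labels of $u$ and $u'$ then defines labelings $\lambda$ and $\lambda'$ of the left vertices with

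$$\Pr[\pi_0(\lambda(y))=\pi_0'(\lambda'(y'))]>\eta.$$

Use $\lambda$ on the left. Label each $z$ by $\pi_0'(\lambda'(y'))$ for a random edge at $z$. The expected value in the original game exceeds $\eta$. □

**Proof of Lemma 5.** Let $M$ be a positive integer to be chosen below. Set $H=\sum_{s=1}^M1/s$ and $q=\lceil24M^2/\gamma^2\rceil$.

For $Y=(Y_1,Y_2)\in\Omega$, let $\bar Y=(Y_2,Y_1)$. Let $Y+s$ be obtained by adding $s$ modulo $q$ to each component smaller than $q$, leaving components equal to $q$ unchanged. Both operations preserve $\nu^2$. Write $\star=(q,q)$.

For $z<q$, let $|z|=\min\{z,q-z\}$ and

$$\chi_0(z)=\min\{1,\max\{0,2-|z|/M^2\}\}.$$

Set $\chi_0(q)=0$ and $\chi(Y)=\max\{\chi_0(Y_1),\chi_0(Y_2)\}$. Then

$$|\chi(Y+s)-\chi(Y)|\le1/M\quad\text{for }s\in[M].\tag{5}$$

Generate $X,Y\in\Omega$ and a flag $F\in\{0,1\}$ in one of two ways:

- *Independent case,* with probability $\gamma$. Draw $X$ and $Y$ independently from $\nu^2$, and set $F=1$.
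- *Shift case,* with probability $1-\gamma$. Draw $Y$ from $\nu^2$, and independently draw $s\in[M]$ with probability $1/(sH)$. Set $X=Y+s$. Set $F=1$ with probability $\chi(Y)$.

Let $Q=\{z<q:|z|<3M^2\}$, so that $\nu(Q)\le\gamma^2/4$. In the shift case, $F=1$ implies that both $X$ and $Y$ have a component in $Q$. Since $X$ has the same distribution in both cases,

$$\Pr[F=1\mid X]\le\gamma+\mathbf 1_Q(X_1)+\mathbf 1_Q(X_2).\tag{6}$$

The same holds with $Y$ in place of $X$. In particular, $\mathbb EF\le2\gamma$.

Writing $\langle\cdot\rangle$ for a point mass on $\Omega^4$, define

$$\mu=\mathbb E\Big[(1-F)\langle X,\bar X,Y,\bar Y\rangle+F\big(\langle X,\star,Y,\star\rangle+\langle\star,\bar X,\star,\bar Y\rangle-\langle\star,\star,\star,\star\rangle\big)\Big].\tag{7}$$

The first term puts mass $(1-\gamma)\kappa^2\ge2\gamma$ on $(\star,\star,\star,\star)$, which covers the negative term. Thus, $\mu$ is a probability distribution. By (7), $(A^1,A^3)$ is distributed as $(X,Y)$, and $(A^2,A^4)$ is distributed as $(\bar X,\bar Y)$. This gives the required marginals.

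For the other pairs, put $Z^1=Z^2=X$ and $Z^3=Z^4=Y$, and write $f_\circ=f-f(\star)$. For $j\in\{1,3\}$ and $j'\in\{2,4\}$, equation (7) gives

$$\mathbb E_\mu[f(A^j)f'(A^{j'})]=\mathbb E[f(Z^j)f'(\bar Z^{j'})]-\mathbb E[F\,f_\circ(Z^j)f'_\circ(\bar Z^{j'})].\tag{8}$$

*Property (1).* In the flagged terms of (7), both maxima equal $q$. In the unflagged term, the maxima are $\max\{X_1,X_2\}$ and $\max\{Y_1,Y_2\}$. Here $\chi(Y)<1$, so the shift does not wrap around. The first maximum is then strictly larger unless $Y$ has a component $q$, in which case they are equal. Strict inequality has probability at least $1-2\gamma-2\kappa\ge1-3\kappa$.

*Property (2).* For $j\in\{1,3\}$, let $\mu_1$ be the distribution of $(X,\star,Y,\star)$ in the independent case. For $j\in\{2,4\}$, use $(\star,\bar X,\star,\bar Y)$ instead. Then $\mu=\gamma\mu_1+(1-\gamma)\mu_2$ for a probability distribution $\mu_2$. Under $\mu_1$, $A^j$ is independent of the other entries. Its marginal is $\nu^2$ under both $\mu_1$ and $\mu_2$. If $f$ has mean zero and $B$ is a function of the other entries, then

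$$|\mathbb E_\mu[f(A^j)B]|\le(1-\gamma)\|f\|(\mathbb E_{\mu_2}B^2)^{1/2}\le\sqrt{1-\gamma}\,\|f\|(\mathbb E_\mu B^2)^{1/2}.$$

*Property (3).* Let $f$ and $f'$ be functions of component $i$ alone, with mean zero and norm 1. For $(j,j')=(1,2)$ or $(3,4)$, the two factors in (8) depend on different, independent components. The first term therefore vanishes. Also, $\|f_\circ\|^2=1+f(q)^2\le2/\kappa$, and similarly for $f'$. By (6), independence, and the Cauchy–Schwarz inequality, the second term has absolute value at most

$$\big(\gamma+2\sqrt{\nu(Q)}\big)\frac2\kappa\le\frac{4\gamma}\kappa=\kappa.$$

*Property (4).* Let $\Lambda f(Y)=\mathbb E_sf(Y+s)$. The shift by 1 is a unitary operator, so

$$\|\Lambda-\Lambda^*\|\le\frac2H\sup_\theta\left|\sum_{s=1}^M\frac{\sin s\theta}s\right|\le\frac{2(1+\pi)}H<\frac9H.$$

For the second inequality, it suffices to take $0<\theta\le\pi$. The terms with $s\le1/\theta$ contribute at most 1. Summation by parts bounds the rest by $\theta/\sin(\theta/2)\le\pi$.

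Passing from $\mu$ to $\mu^{\rm rev}$ exchanges $X$ and $Y$ in the arguments of the functions in (8). It does the same for the pairs $(A^1,A^3)$ and $(A^2,A^4)$. The independent case is unaffected. In the shift case, each expectation has a weight $\omega(Y)$, where $\omega=1$ or $\omega=\chi$.

If the two arguments use different variables, the change has the form

$$\begin{aligned}&\mathbb E\big[\omega(Y)\{f(Y+s)f'(Y)-f(Y)f'(Y+s)\}\big]\\&\quad=\mathbb E\big[\omega f'\,(\Lambda-\Lambda^*)f\big]+\mathbb E\big[\{\omega(Y+s)-\omega(Y)\}f(Y)f'(Y+s)\big].\end{aligned}$$

If they use the same variable, it has the form

$$\mathbb E\big[\omega(Y)\{(ff')(Y+s)-(ff')(Y)\}\big]=\mathbb E\big[\{\omega(Y)-\omega(Y+s)\}(ff')(Y+s)\big].$$

By (5) and $H\le M$, both have absolute value at most $(10/H)\|f\|\|f'\|$. Swapping components preserves norms, and $\|f_\circ\|\le2\|f\|/\kappa$ because $\star$ has probability $\kappa^2$. The total change is thus at most $50\|f\|\|f'\|/(\kappa^2H)$. Choose $M$ so that $50/(\kappa^2H)\le\delta$. □

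### A.3. Facts About Product Spaces

For a function $f$ on a finite product space, let $\mathbb E_Cf$ be its average over the coordinates in $C$. The *influence* of coordinate $i$ is $\mathrm{Inf}_if=\|f-\mathbb E_{\{i\}}f\|^2$. Write $f=\sum_Sf_S$ for the orthogonal Efron–Stein decomposition. The component $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them.

Let $T$ be the operator that averages $f$ after resampling each coordinate independently with probability $\xi\in(0,1)$. Thus, $Tf=\sum_S(1-\xi)^{|S|}f_S$. All these averaging operators commute, and none increases an influence. We use four known facts.

**Fact 1** (see O'Donnell 2014). We have $\|f-\mathbb E_Cf\|^2\le\sum_{i\in C}\mathrm{Inf}_if$ and $\sum_i\mathrm{Inf}_i(Tf)\le\|f\|^2/\xi$.

**Fact 2** (Mossel 2010, Section 2). Suppose that the pairs $(X_l,Y_l)$ are independent and each has correlation at most $\rho$. Then

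$$\|\mathbb E[f(X)\mid Y]\|^2\le\sum_S\rho^{2|S|}\|f_S\|^2.$$

In particular, the vectors $X$ and $Y$ have correlation at most $\rho$.

**Fact 3** (Wolff 2007). For each finite probability space and each $\xi\in(0,1)$, there is a $\sigma\in(0,1]$ such that $\|Tf\|_{2+\sigma}\le\|f\|$ for every function on any power of that space.

**Fact 4** (Mossel et al. 2010; Mossel 2010, Theorem 1.14). For each finite probability space, $\rho\in(0,1)$, and $\zeta>0$, there is a $\tau>0$ with the following property. If $f$ maps any power of the space to $[0,1]$ and all its influences are at most $\tau$, then

$$\sum_S\rho^{|S|}\|f_S\|^2\le(\mathbb Ef)^{2/(1+\rho)}+\zeta.$$

In Fact 4, we have replaced the Gaussian probability in the cited theorem by its standard hypercontractive upper bound.

### A.4. Proof of Theorem 3

Choose constants in the following order. They depend only on $\epsilon$.

(1) Choose a positive rational $\kappa\le\epsilon/11$. Set $\gamma=\kappa^2/4$ and $\Delta=\ln(2/\kappa)$.

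(2) Choose a positive integer $k$ with $k^{-\gamma/2}\le\kappa^2/2$.

(3) Set $\xi=\kappa\gamma/(32k^4)$ and $\delta=\kappa\xi/(6k^4)$. Take $q$ and $\mu$ from Lemma 5.

(4) Take $\sigma$ from Fact 3 for $(\Sigma,\nu)$. Take $\tau$ from Fact 4 for $(\Omega,\nu^2)$, with $\rho=1-\gamma$ and $\zeta=\kappa^2/(2k)$.

(5) Choose $0<\tau'\le\tau/2$ so small that

$$\frac{20k^4}\xi(2\tau')^{\sigma/(2+\sigma)}\le\kappa\qquad\text{and}\qquad4k^4\sqrt{\frac{2k\tau'}{\xi\tau}}\le\kappa.\tag{9}$$

(6) Set $K=\lceil2k/(\xi\tau')\rceil$. Choose $\eta>0$ with $2K^2\eta\le\kappa$ and $\eta(q\Delta+1)\le\kappa$.

Apply Algorithm 1 to a game from Lemma 4. The resulting distribution has polynomial size and can be computed in polynomial time. We analyze the distribution first and convert it to a multiset at the end.

**Case 1: The game has value at least $1-\eta$.** Take an optimal labeling $\lambda$. In both attributes, give level $(u,x)$ the weight $\exp(\Delta x_{\lambda(u)})$.

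On a satisfied constraint, $\lambda(u)$ and $\lambda(u')$ lie in blocks with the same index, so Lemma 5(1) applies. Strict inequality gives $p(r)\ge1/(1+2e^{-\Delta})=1/(1+\kappa)$. Equality gives $p(r)\ge1/3$. On every constraint, $-\ln p(r)\le q\Delta+1$. Therefore,

$$\mathbb E[-\ln p(r)]\le\kappa+3\kappa\ln3+\eta(q\Delta+1)\le6\kappa.\tag{10}$$

**Case 2: The game has value at most $\eta$.** Fix a separable $U$ and its orders on the levels. Let $\Psi=\operatorname{sgn}(U(i)-U(h))$ for a random comparison $(i,h)$. The hit rate is $(1+\mathbb E\Psi)/2$. We show that $\mathbb E\Psi\le19\kappa$.

*Buckets.* Call the levels of one attribute at one vertex a *table*. Lay the strings of a table along $[0,1]$ in increasing order, giving each an interval whose length is its probability under $\nu^{2m}$. For $I\in[k]$, let $f_I(x)$ be the fraction of the interval of $x$ that lies in $[(I-1)/k,I/k]$. Then

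$$0\le f_I\le1,\qquad\sum_If_I=1,\qquad\mathbb Ef_I=1/k.$$

For $0\le I\le k$, let $\theta_I$ be a level whose closed interval contains $I/k$. If $f_I(x)>0$, then the level of $x$ lies weakly between $\theta_{I-1}$ and $\theta_I$.

Fix a constraint $e$, and use superscripts $j=1,\dots,4$ for its four tables. Given the strings, draw buckets $I_j$ independently with probabilities $f^j_{I_j}(x^j)$. The vector $\mathbf I=(I_1,\dots,I_4)$ has distribution

$$P_e(\mathbf I)=\mathbb E\prod_{j=1}^4f^j_{I_j}(x^j).$$

Define $P_e^{\rm rev}$ in the same way, drawing the blocks from $\mu^{\rm rev}$. Let

$$\psi_e(\mathbf I)=\operatorname{sgn}\big(U(\theta^1_{I_1},\theta^2_{I_2})-U(\theta^3_{I_3},\theta^4_{I_4})\big).$$

Separability gives

$$\Psi\le\psi_e(I_1,I_2,I_3-1,I_4-1)=\psi_e(\mathbf I)+2D_3(\mathbf I)+2D_4(\mathbf I),\tag{11}$$

where

$$\begin{aligned}2D_3(\mathbf I)&=\psi_e(I_1,I_2,I_3-1,I_4-1)-\psi_e(I_1,I_2,I_3,I_4-1),\\2D_4(\mathbf I)&=\psi_e(I_1,I_2,I_3,I_4-1)-\psi_e(\mathbf I).\end{aligned}$$

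Each $D_j$ is nonnegative. Its sum over $I_j$, with the other indices fixed, telescopes to at most 1.

*Lists.* Let $\tilde f_I=T^2f_I$, where $T$ acts on the $2m$ individual coordinates. This function does not depend on the constraint. Say that coordinate $i$ is *listed* at $u$ if $\mathrm{Inf}_i\tilde f_I\ge\tau'$ for some $I$ in one of the two tables at $u$. By Fact 1, each list has at most $K$ elements.

Call $e$ *good* if $\pi$ is injective on the list of $u$, $\pi'$ is injective on the list of $u'$, and the two images are disjoint. A constraint is good exactly when its reverse is good.

Label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. A constraint with intersecting images is satisfied with probability at least $1/K^2$. The images therefore intersect with probability at most $K^2\eta$. By smoothness and symmetry, injectivity fails with probability at most $2\binom K2\eta$. Thus,

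$$\Pr[e\text{ is not good}]\le2K^2\eta\le\kappa.\tag{12}$$

Define $\tilde P_e$ and $\tilde P_e^{\rm rev}$ by using $\tilde f$ in place of $f$. For a function of one string, let $\mathbb E_l$ denote its average over block $l$, and let $\partial_lf=f-\mathbb E_lf$. Fact 1 implies

$$\sum_l\|\partial_l\tilde f^j_I\|^2\le\sum_l\|\partial_lTf^j_I\|^2\le1/\xi.\tag{13}$$

We need three lemmas. For distributions on $[k]^4$, $\|\cdot\|_1$ is the sum of absolute values.

**Lemma 6.** *For every $e$, $\|P_e-\tilde P_e\|_1\le\kappa$ and $\|P_e^{\rm rev}-\tilde P_e^{\rm rev}\|_1\le\kappa$.*

**Proof.** Let $f=f^j_I$, and decompose it over the $m$ blocks. A component $f_S$ depends on at most $2|S|$ coordinates. Hence

$$\|f_S-T^2f_S\|\le\big(1-(1-\xi)^{4|S|}\big)\|f_S\|\le4\xi|S|\,\|f_S\|.$$

Let $B$ be a function of the other three strings with $|B|\le1$. Fact 2 and Lemma 5(2) give

$$|\mathbb E[(f-\tilde f)(x^j)B]|\le\max_{n\ge0}4\xi n(1-\gamma)^{n/2}\le8\xi/\gamma.$$

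Replace the four factors one at a time, and sum over the $k^4$ values of $\mathbf I$. The total change is at most $32k^4\xi/\gamma=\kappa$. The same argument applies to $\mu^{\rm rev}$. □

**Lemma 7.** *If $e$ is good, then $\|P_e-P_e^{\rm rev}\|_1\le4\kappa$.*

**Proof.** Fix $\mathbf I$, and write $\varphi_j=\tilde f^j_{I_j}$. Change the distribution of the blocks from $\mu$ to $\mu^{\rm rev}$, one block at a time. Each string has distribution $\nu^{2m}$ throughout.

When changing block $l$, condition on all the other blocks and expand

$$\prod_{j=1}^4(\mathbb E_l\varphi_j+\partial_l\varphi_j).$$

The factors $\mathbb E_l\varphi_j$ are now constants in $[0,1]$. Terms with at most one $\partial_l$ factor have the same expectation under the two distributions.

There are six terms with two $\partial_l$ factors. Apply Lemma 5(4), and then apply the Cauchy–Schwarz inequality to the conditioning. Each term changes by at most $\delta\|\partial_l\varphi_j\|\|\partial_l\varphi_{j'}\|$. By (13), the total over all blocks is at most $6\delta/\xi$.

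Each of the remaining five terms has at least three $\partial_l$ factors, including one from each vertex. Since $e$ is good, block $l$ contains no listed coordinate at one of the two vertices. One factor therefore has squared norm at most $2\tau'$. It is bounded by 1 in absolute value, so its $L^{(2+\sigma)/\sigma}$ norm is at most $(2\tau')^{\sigma/(2+\sigma)}$. For two other factors, Fact 3 gives

$$\|\partial_l\varphi_j\|_{2+\sigma}\le\|\partial_lTf^j_{I_j}\|.$$

Bound the fourth factor by 1. By Hölder's inequality, the unconditional expectation of the term, under either distribution, has absolute value at most

$$(2\tau')^{\sigma/(2+\sigma)}\cdot\frac12\sum_{j=1}^4\|\partial_lTf^j_{I_j}\|^2.$$

Summing over the blocks, the five terms, and the two distributions gives at most $20(2\tau')^{\sigma/(2+\sigma)}/\xi$.

Finally, sum over $\mathbf I$. The choice of $\delta$ and (9) give $\|\tilde P_e-\tilde P_e^{\rm rev}\|_1\le2\kappa$. Lemma 6 completes the proof. □

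**Lemma 8.** *Let $e$ be good and $j\in[4]$. Suppose that $D:[k]^4\to[0,1]$ satisfies $\sum_{I_j}D(\mathbf I)\le1$ for all values of the other indices. Then $\mathbb E_{P_e}D\le4\kappa$.*

**Proof.** We use only properties (2) and (3) of Lemma 5, which treat the four positions alike. We may thus take $j=1$. By Lemma 6, it suffices to prove $\mathbb E_{\tilde P_e}D\le3\kappa$.

Let $J$ be the set of blocks $l$ with $\|\partial_l\tilde f^1_I\|^2>\tau$ for some $I$. By (13), $|J|\le k/(\xi\tau)$. Since $\tau\ge2\tau'$, each block in $J$ contains a coordinate listed at $u$. Since $e$ is good, it contains exactly one such coordinate, and the corresponding block at $u'$ contains none.

Let $h^j_I$ be the average of $\tilde f^j_I$ over its unlisted coordinates in the blocks of $J$. Fact 1 gives $\|h^j_I-\tilde f^j_I\|^2\le2|J|\tau'$. Define

$$B_I=\sum_{I_2,I_3,I_4}D(I,I_2,I_3,I_4)\,h^2_{I_2}(x^2)h^3_{I_3}(x^3)h^4_{I_4}(x^4).$$

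Replacing the four factors one at a time and using (9), we obtain

$$\mathbb E_{\tilde P_e}D\le\kappa+\sum_I\mathbb E[h^1_IB_I].\tag{14}$$

The functions $h^1_I$ and $B_I$ are nonnegative, with $\sum_Ih^1_I=1$ and $\sum_IB_I\le1$. Thus, $\sum_I\|h^1_I\|^2\le1$ and $\sum_I\|B_I\|^2\le1$.

Condition on the blocks outside $J$. Then $h^1_I$ depends only on the listed coordinates of $x^1$ in the blocks of $J$, and $B_I$ depends only on the same coordinates of $x^2$. These pairs of symbols lie in different blocks and are independent. By Lemma 5(3) and Fact 2, the two vectors have correlation at most $\kappa$. Let $\bar f_I$ be the average of $\tilde f^1_I$ over all the blocks in $J$. It is the conditional mean of $h^1_I$, so

$$\sum_I\mathbb E[h^1_IB_I]\le\sum_I\mathbb E[\bar f_IB_I]+\kappa\sum_I\|h^1_I\|\|B_I\|\le\sum_I\mathbb E[\bar f_IB_I]+\kappa.\tag{15}$$

As a function on $\Omega^m$, each $\bar f_I$ takes values in $[0,1]$, has mean $1/k$, and has all influences at most $\tau$. Lemma 5(2) and Facts 2 and 4 give

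$$\|\mathbb E[\bar f_I(x^1)\mid x^2,x^3,x^4]\|^2\le k^{-2/(2-\gamma)}+\frac{\kappa^2}{2k}\le\frac{\kappa^2}k.$$

The last step uses $2/(2-\gamma)\ge1+\gamma/2$. The Cauchy–Schwarz inequality now gives $\sum_I\mathbb E[\bar f_IB_I]\le\kappa$. Combine this with (14) and (15). □

*Completing Case 2.* For a good constraint, (11) and Lemma 8 give

$$\mathbb E[\Psi\mid e]\le\mathbb E_{P_e}\psi_e+16\kappa.$$

Let $e'$ be the reverse of $e$. Under $e'$, vertex $u$ receives the blocks $A^3,A^4$ and vertex $u'$ receives $A^1,A^2$. The preferred alternative is at $u'$. Hence $\mathbb E_{P_{e'}}\psi_{e'}=-\mathbb E_{P_e^{\rm rev}}\psi_e$. By Lemma 7,

$$\mathbb E_{P_e}\psi_e+\mathbb E_{P_{e'}}\psi_{e'}\le4\kappa.$$

The constraints $e$ and $e'$ have the same probability. Using (12) for the constraints that are not good, we obtain

$$\mathbb E\Psi\le\kappa+2\kappa+16\kappa=19\kappa.$$

**Passing to a multiset.** Round the probabilities of the comparisons to a common denominator of polynomial size, changing the distribution by at most $\eta$ in total variation and adding no new comparisons. The mean in (10) increases by at most $\eta(q\Delta+1)\le\kappa$. Every hit rate changes by at most $\eta\le\kappa$.

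In Case 1, $\hat g\ge e^{-7\kappa}\ge1-\epsilon$. In Case 2, every separable utility function has hit rate at most $1/2+19\kappa/2+\kappa\le1/2+\epsilon$. Lemma 4 now proves the theorem. □

### A.5. Corollaries

**Proof of Corollary 1.** The ratio $(1-\epsilon)/(1/2+\epsilon)$ tends to 2 as $\epsilon\to0$, which proves the first statement. For the second, we can check in polynomial time whether a table of utilities is separable and compute its hit rate. The supposed algorithm would therefore distinguish the two cases of Theorem 3. □

**Proof of Corollary 2.** Replace each level in an instance from Theorem 3 by a binary attribute that records whether the level is present. Compared alternatives then differ on exactly four attributes.

In the first case, give each "present" level its original weight, and let the weights of the "absent" levels tend to zero. Every $p(r)$ tends to its original value, so $\hat g\ge1-\epsilon$.

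In the second case, represent a lexicographic rule for the new instance by additive part-worths. The utility of an alternative is a constant plus one term for each of its two original levels. This is a separable utility function for the original instance, so its hit rate is at most $1/2+\epsilon$. □

## References

- Austrin P, Manokaran R, Wenner C (2015) On the NP-hardness of approximating ordering-constraint satisfaction problems. *Theory Comput.* 11:257–283.
- Barak B, Kothari PK, Steurer D (2019) Small-set expansion in shortcode graph and the 2-to-2 conjecture. *Proc. 10th Innovations Theoret. Comput. Sci. Conf.*
- Bradley RA, Terry ME (1952) Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika* 39(3/4):324–345.
- Charikar M, Makarychev K, Makarychev Y (2007) On the advantage over random for maximum acyclic subgraph. *Proc. 48th IEEE Sympos. Foundations Comput. Sci.*, 625–633.
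- Dinur I, Khot S, Kindler G, Minzer D, Safra M (2018a) Towards a proof of the 2-to-1 games conjecture? *Proc. 50th ACM Sympos. Theory Comput.*, 376–389.
- Dinur I, Khot S, Kindler G, Minzer D, Safra M (2018b) On non-optimally expanding sets in Grassmann graphs. *Proc. 50th ACM Sympos. Theory Comput.*, 940–951.
- Dinur I, Mossel E, Regev O (2009) Conditional hardness for approximate coloring. *SIAM J. Comput.* 39(3):843–873.
- Feldman V, Guruswami V, Raghavendra P, Wu Y (2012) Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.* 41(6):1558–1590.
- Guruswami V, Håstad J, Manokaran R, Raghavendra P, Charikar M (2011) Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM J. Comput.* 40(3):878–914.
- Huang TK, Weng RC, Lin CJ (2006) Generalized Bradley–Terry models and multi-class probability estimates. *J. Machine Learn. Res.* 7:85–115.
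- Khot S (2002) Hardness results for coloring 3-colorable 3-uniform hypergraphs. *Proc. 43rd IEEE Sympos. Foundations Comput. Sci.*, 23–32.
- Khot S, Minzer D, Safra M (2017) On independent sets, 2-to-2 games, and Grassmann graphs. *Proc. 49th ACM Sympos. Theory Comput.*, 576–589.
- Khot S, Minzer D, Safra M (2023) Pseudorandom sets in Grassmann graph have near-perfect expansion. *Ann. Math.* 198(1):1–92.
- Kohli R, Boughanmi K, Kohli V (2019) Randomized algorithms for lexicographic inference. *Oper. Res.* 67(2):357–375.
- Kohli R, Jedidi K (2007) Representation and inference of lexicographic preference models and their variants. *Marketing Sci.* 26(3):380–399.
- Kohli R, Jedidi K (2015) Error theory for elimination by aspects. *Oper. Res.* 63(3):512–526.
- Mossel E (2010) Gaussian bounds for noise correlation of functions. *Geom. Funct. Anal.* 19(6):1713–1756.
- Mossel E, O'Donnell R, Oleszkiewicz K (2010) Noise stability of functions with low influences: Invariance and optimality. *Ann. Math.* 171(1):295–341.
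- O'Donnell R (2014) *Analysis of Boolean Functions* (Cambridge University Press, New York).
- OpenAI (2026) The Unique Games Theorem. Preprint, September 23, github.com/openai/math.
- Schmitt M, Martignon L (2006) On the complexity of learning lexicographic strategies. *J. Machine Learn. Res.* 7:55–83.
- Tversky A (1972) Elimination by aspects: A theory of choice. *Psych. Rev.* 79(4):281–299.
- Wolff P (2007) Hypercontractivity of simple random variables. *Studia Math.* 180(3):219–236.
- Yee M, Dahan E, Hauser JR, Orlin J (2007) Greedoid-based noncompensatory inference. *Marketing Sci.* 26(4):532–549.
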